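\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\cX}{\check{\hat{X}}}
\title{\bf A short proof of the leaders' feedback theorem for a linear-quadratic Stackelberg game with overlapping information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper gives a short proof of the main theorem of Si and Shi on a linear-quadratic (LQ) Stackelberg stochastic differential game with two leaders, two followers and overlapping information. The theorem represents the Nash equilibrium of their leaders' problem as a state-estimate feedback. It assumes nonnegative weights, a solution of four coupled Riccati equations (read with misprints corrected), and the invertibility of certain matrices (with bounded inverses). We regard the two conditional expectations as commuting idempotents in the coefficients. The four Riccati equations then become one, the four linear systems for the martingale integrands become one, and a single substitution verifies the feedback. The equilibrium is also shown to be unique. Si and Shi's leaders' problem agrees with the original game if the state and the followers' controls do not multiply the noise hidden from the followers, but an example shows that it does not agree in general. We give a reduction that is valid whenever a corrected Riccati equation for the followers is solvable, and the same proof covers it.

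\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg differential game, overlapping information, conditional expectation, Riccati equation, state-estimate feedback

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 91A65, 49N70, 93E20, 60H10

\section{Introduction}

In a Stackelberg game the leaders commit to their controls first, and the followers respond. Suppose that each group observes a private noise as well as a common one. Then each group has to estimate both the state and the other group's estimate of it. The optimality system therefore contains a state $X$ together with three filters $\hat X$, $\check X$ and $\cX$, and decoupling it term by term is laborious.

Yong \cite{Yong02} solved the leader's problem in an LQ stochastic game with full information by stacking states and adjoint processes into a forward-backward stochastic differential equation (FBSDE), which he decoupled by a Riccati equation. Shi et al.\ \cite{SWX16} treated nested information, and Kang and Shi \cite{KS} treated three nested levels. Shi et al.\ \cite{SWX20} studied overlapping information with one leader and one follower. Si and Shi \cite{SS} passed to two leaders and two followers. Their main result \cite[Theorem 3.4]{SS} expresses the leaders' Nash equilibrium through $\check X$ and $\cX$, provided that four Riccati equations are solvable and several matrices are invertible.

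The only proof of that theorem known to us is the one in \cite{SS}, which follows \cite{SWX20}. It invokes a maximum principle, expands the It\^o differential of $P_1X+P_2\hat X+P_3\check X+P_4\cX$, and compares coefficients. It then finds the martingale integrands by solving four linear systems in succession, which takes several dozen auxiliary matrices.

Our proof draws on ideas from neighbouring problems. Yong \cite{Yong13} decoupled mean-field LQ problems by splitting the state into $\mathbb EX$ and $X-\mathbb EX$. Wei et al.\ \cite{WYY} treated expectations as operator coefficients. The preprint \cite{Op} recovers the two mean-field Riccati equations from an operator equation. Shah and Parrilo \cite{SP} organized partially ordered estimates by M\"obius inversion. Li et al.\ \cite{LWXZ}, in a one-player problem with partial information, weighted the hidden noise and the observed noise by different matrices. The same feature appears in our equation for the followers.

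In this paper we keep Yong's stacking and decoupling, but work with matrices whose entries are polynomials in the two conditional expectations. Such matrices can be multiplied and inverted, and they satisfy a one-line It\^o rule (Lemma \ref{ito}). Hence no product has to be expanded, and one inversion replaces the four successive eliminations. The whole proof of the main theorem consists of Lemmas \ref{ito} and \ref{wp}, the duality computation for Theorem \ref{opt}, and the three short steps before Theorem \ref{main}. From stochastic analysis it uses only It\^o calculus and martingale representation. It also shows that the equilibrium is unique.

Three points about the statement should be made now. First, the formulas of \cite{SS} contain misprints, such as the square of a $4\times5$ matrix. Remark \ref{dict} says how we read them. Second, \emph{invertible} always means that the inverse is bounded on $[0,T]$. This is automatic for continuous data, and \cite{SS} uses it tacitly to solve linear equations. Third, the theorem concerns the leaders' problem \cite[(3.19)--(3.20)]{SS}, and we prove it for that problem with all coefficients allowed. That problem, however, is not always the one induced by the original game (Remark \ref{gap}). We therefore derive the induced problem as well, and state the theorem so that it covers both.

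Section 2 recalls the game. Section 3 sets up the calculus and treats first the followers and then the leaders; the proof of the main theorem does not depend on the followers' subsection. Section 4 concludes, and the Appendix contains the auxiliary proofs.

\section{Problem formulation}

Let $(W_1,W_2,W_3)$ be a standard Brownian motion on $[0,T]$ with augmented filtration $\mathcal F_t$, and put $W_0(t)=t$. The followers, players 1 and 2, observe the augmented filtration $\mathcal G^1_t$ of $(W_1,W_3)$. The leaders, players 3 and 4, observe the augmented filtration $\mathcal G_t^2$ of $(W_2,W_3)$. We write $\mathscr L$ for the square integrable, progressively measurable processes of any given dimension, with inner product $\langle\xi,\eta\rangle=\mathbb E\int_0^T\xi^\top\eta\,dt$. The set $\mathcal U_j$ consists of the scalar processes in $\mathscr L$ adapted to the filtration of player $j$.

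The scalar state and the costs are
\begin{equation}\label{state}
dx=\sum_{i=0}^3\big(a_ix+b_iu_1+c_iu_2+d_iu_3+e_iu_4\big)\,dW_i,\qquad x(0)=x_0,
\end{equation}
\begin{equation}\label{cost}
J_j=\frac12\,\mathbb E\bigg[\int_0^T\big(Q_jx^2+R_ju_j^2\big)dt+G_jx(T)^2\bigg],\qquad j=1,2,3,4.
\end{equation}
The $G_j$ are constants, and the other coefficients are bounded measurable functions of $t$.

Given $(u_3,u_4)$, the followers play a Nash equilibrium for $(J_1,J_2)$ in $\mathcal U_1\times\mathcal U_2$: each minimizes his own cost while the other's control process is held fixed. Inserting this response makes $J_3$ and $J_4$ functionals of $(u_3,u_4)$ alone. A Nash equilibrium of these functionals in $\mathcal U_3\times\mathcal U_4$, together with the response to it, is an open-loop \emph{Stackelberg-Nash equilibrium}.

\section{Main result}

For $\xi\in\mathscr L$ put
\[
(\E_1\xi)(t)=\hat\xi(t)=\mathbb E[\xi(t)\mid\mathcal G_t^1],\qquad
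(\E_2\xi)(t)=\check\xi(t)=\mathbb E[\xi(t)\mid\mathcal G_t^2].
\]
The orthogonal projection $\E_1$ averages out $W_2$, and $\E_2$ averages out $W_1$. They commute with each other, by Fubini's theorem, and with deterministic matrices. A \emph{filter matrix} is an operator
\[
M=M_1+M_2\E_1+M_3\E_2+M_4\E_1\E_2,
\]
where the $M_k$ are bounded deterministic matrix functions of $t$. Its adjoint $M^\top$ is obtained by transposing the $M_k$. For $\epsilon_1,\epsilon_2\in\{0,1\}$, its \emph{value} $M[\epsilon_1,\epsilon_2]$ is obtained by replacing $\E_k$ with $\epsilon_k$. Thus
\begin{equation}\label{values}
\begin{aligned}
M={}&M[1,1]\,\E_1\E_2+M[1,0]\,\E_1(1-\E_2)\\
&+M[0,1]\,(1-\E_1)\E_2+M[0,0]\,(1-\E_1)(1-\E_2).
\end{aligned}
\end{equation}
These four projections are mutually orthogonal and add up to the identity. So filter matrices are added, multiplied and inverted value by value. In particular, $M$ has a filter matrix as its inverse exactly when its four values are invertible.

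By an It\^o process we mean a process $X$ with $dX=\sum_{i=0}^3\partial_iX\,dW_i$ and $\partial_iX\in\mathscr L$. We use the columns
\[
\partial X=(\partial_0X,\partial_1X,\partial_2X,\partial_3X),\qquad
\mathbf Y=(\mathbf Y_0,\dots,\mathbf Y_3)=(Y,\partial_1Y,\partial_2Y,\partial_3Y).
\]
A bold letter thus lists the unknowns $(Y,Z_1,Z_2,Z_3)$ of a backward equation. It\^o's product formula gives
\begin{equation}\label{parts}
\mathbb E\big[X(T)^\top Y(T)\big]-X(0)^\top Y(0)=\langle\partial X,\mathbf Y\rangle+\langle X,\partial_0Y\rangle .
\end{equation}

The next two lemmas are proved in the Appendix. The first restates the classical filtering identity \cite[Lemma 5.4]{Xiong} for filter matrices: a conditional expectation deletes the noise that it averages out. For a filter matrix $P$, put
\[
P^{(1)}=P\big|_{\E_2=0},\qquad P^{(2)}=P\big|_{\E_1=0},\qquad P^{(3)}=P.
\]

\begin{lemma}\label{ito}
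If $X$ is an It\^o process and the filter matrix $P$ is Lipschitz in $t$, then $PX$ is an It\^o process, and
\[
\partial_0(PX)=\dot PX+P\,\partial_0X,\qquad \partial_i(PX)=P^{(i)}\partial_iX,\quad i=1,2,3.
\]
\end{lemma}

\begin{lemma}\label{wp}
Let $M$ be a filter matrix and $\xi\in\mathscr L$, of suitable sizes. The equation $\partial X=MX+\xi$ has a unique solution for each initial value. The equation $-\partial_0Y=M\mathbf Y+\xi$ has a unique solution for each terminal value in $L^2(\mathcal F_T)$.
\end{lemma}

\subsection{Problem of the followers}

This subsection identifies the problem that the original game poses to the leaders.

\begin{assumption}\label{A1}
$Q_j,R_j,G_j\ge0$ for $j=1,2$.
\end{assumption}

Fix $(u_3,u_4)\in\mathcal U_3\times\mathcal U_4$, and write
\[
\begin{gathered}
u=(u_1,u_2)^\top,\quad q=(Q_1,Q_2)^\top,\quad g=(G_1,G_2)^\top,\quad R=\operatorname{diag}(R_1,R_2),\\
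\beta_i=(b_i,c_i),\quad \Lambda_i=\operatorname{diag}(b_i,c_i),\quad w_i=d_iu_3+e_iu_4.
\end{gathered}
\]
Then $\partial_ix=a_ix+\beta_iu+w_i$. As shown in the Appendix, $u\in\mathcal U_1\times\mathcal U_2$ is a Nash equilibrium if and only if
\begin{equation}\label{fopt}
Ru+\E_1\sum_{i=0}^3\Lambda_i\mathbf p_i=0,\qquad\text{where}\quad
-\partial_0p=\sum_{i=0}^3a_i\mathbf p_i+qx,\quad p(T)=gx(T).
\end{equation}
For a $2\times1$ filter matrix $\pi$ that does not involve $\E_2$, set
\[
H=\Lambda_0\pi+\sum_{i=1}^3a_i\Lambda_i\pi^{(i)},\qquad
K=\pi\beta_0+\sum_{i=1}^3a_i\pi^{(i)}\beta_i,\qquad
N=R+\sum_{i=1}^3\Lambda_i\pi^{(i)}[1,1]\,\beta_i .
\]

\begin{assumption}\label{A2}
There is such a $\pi$, Lipschitz in $t$, for which $N$ is invertible and
\begin{equation}\label{fric}
\dot\pi+2a_0\pi+\sum_{i=1}^3a_i^2\pi^{(i)}+q-KN^{-1}\E_1H=0,\qquad\pi(T)=g.
\end{equation}
\end{assumption}

Change the unknown $p$ to $\Phi=p-\pi x$. Lemma \ref{ito} gives $\mathbf p_i=\pi^{(i)}(a_ix+\beta_iu+w_i)+\bPhi_i$ for $i\ge1$. Since $u=\E_1u$, the first equation of \eqref{fopt} is equivalent to
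\begin{equation}\label{resp}
u=-N^{-1}\E_1Hx+\nu,\qquad
\nu:=-N^{-1}\E_1\bigg(\sum_{i=0}^3\Lambda_i\bPhi_i+\sum_{i=1}^3\Lambda_i\pi^{(i)}w_i\bigg).
\end{equation}
Insert this into $-\partial_0\Phi=-\partial_0p+\dot\pi x+\pi\,\partial_0x$. The coefficient of $x$ is the left side of \eqref{fric}, which is zero. So, given \eqref{resp}, the backward equation in \eqref{fopt} is equivalent to
\begin{equation}\label{phi}
-\partial_0\Phi=\sum_{i=0}^3a_i\bPhi_i+K\nu+\pi w_0+\sum_{i=1}^3a_i\pi^{(i)}w_i,\qquad\Phi(T)=0.
\end{equation}
By Lemma \ref{wp}, equation \eqref{phi} determines $\Phi$, and then \eqref{state} and \eqref{resp} determine $x$ and $u$. This proves the following result.

\begin{thm}\label{followers}
Under Assumptions \ref{A1} and \ref{A2}, the followers have exactly one Nash equilibrium for each $(u_3,u_4)\in\mathcal U_3\times\mathcal U_4$. It is given by \eqref{resp} and \eqref{phi}.
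\end{thm}

\begin{Remark}\label{gap}
Suppose that $a_2=b_2=c_2=0$. Then $\pi^{(2)}$ and $\bPhi_2$ drop out of the coefficients above. At $\E_1=0$, equation \eqref{fric} is linear. At $\E_1=1$ it is the system \cite[(3.13)]{SS} for $(\tilde P_1,\tilde P_2)$, with the same matrix $N$. The response depends on $\bPhi$ only through $\E_1\bPhi$, and applying $\E_1$ to \eqref{phi} gives \cite[(3.14)--(3.15)]{SS}. In this case the leaders' problem of \cite{SS} is the one induced by the game.

In general it is not, because the ansatz \cite[(3.5)]{SS} omits the $dW_2$ term of $\Phi$. The Appendix gives an example that satisfies the hypotheses of \cite[Theorem 3.4]{SS} and in which the two leaders' problems have different equilibria.
\end{Remark}

\subsection{Problem of the leaders}

The \emph{leaders' problem} is the Nash game in $\mathcal U_3\times\mathcal U_4$ with the costs $J_3,J_4$ of \eqref{cost} and the state equation
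\begin{equation}\label{lstate}
\left\{\begin{aligned}
\partial x&=\mathsf Ax+\mathsf B\bPhi+\mathsf D_3u_3+\mathsf D_4u_4,& x(0)&=x_0,\\
-\partial_0\Phi&=\mathsf C\bPhi+\mathsf F_3u_3+\mathsf F_4u_4,&\Phi(T)&=0.
\end{aligned}\right.
\end{equation}
Here $x$ is scalar, $\Phi$ takes values in $\mathbb R^2$, and the coefficients are arbitrary filter matrices. Their blocks are indexed by $i,l\in\{0,1,2,3\}$: $\mathsf A_i$ and $\mathsf D_{ji}$ are scalar, $\mathsf B_{il}$ is $1\times2$, and $\mathsf C_l$ is $2\times2$. Lemma \ref{wp} solves \eqref{lstate} uniquely, first for $\Phi$ and then for $x$. Two choices of coefficients concern us.

\smallskip
(I) \emph{The problem of Si and Shi} \cite[(3.19)]{SS}. In their notation, with $N_{i2}=0$ and $A_2=0$,
\[
\begin{gathered}
\mathsf A_i=a_i+M_{i1}\E_1,\qquad \mathsf B_{il}=N_{il}^\top,\qquad \mathsf C_l=A_l,\\
\mathsf D_{3i}=d_i+M_{i4}\E_1,\qquad \mathsf D_{4i}=e_i+M_{i5}\E_1,\qquad \mathsf F_3=f_1\E_1,\qquad \mathsf F_4=f_2\E_1.
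\end{gathered}
\]
The $M_{ik},N_{il},A_l,f_k$ are bounded deterministic functions whose formulas we do not need. By Lemma \ref{ito}, $\hat\Phi$ solves the same equation as $\Phi$. Hence $\Phi=\hat\Phi$, and $\bPhi$ is their $(\hat\Phi,\hat\zeta_1,0,\hat\zeta_3)$.

\smallskip
(II) \emph{The problem induced by the game.} This consists of \eqref{phi} and of \eqref{state} with \eqref{resp} inserted.

\begin{assumption}\label{A3}
$Q_j,G_j\ge0$, and $R_j>0$ has a bounded inverse, for $j=3,4$.
\end{assumption}

Some bound on $R_j^{-1}$ is needed. If $dx=u_3\,dt$ and $Q_3=0$, the feedback below is a constant multiple of $1/R_3$, which could otherwise fail to be square integrable. Put $S_j=R_j^{-1}\E_2$. The next result follows from two applications of \eqref{parts}, given in the Appendix.

\begin{thm}\label{opt}
Under Assumption \ref{A3}, $(u_3,u_4)$ is a Nash equilibrium of the leaders' problem if and only if
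\begin{equation}\label{lopt}
u_j=-S_j\big(\mathsf D_j^\top\mathbf z_j+\mathsf F_j^\top y_j\big),\qquad j=3,4,
\end{equation}
where $z_j$ and $y_j$ solve
\begin{equation}\label{adj}
\left\{\begin{aligned}
-\partial_0z_j&=\mathsf A^\top\mathbf z_j+Q_jx,& z_j(T)&=G_jx(T),\\
\partial y_j&=\mathsf C^\top y_j+\mathsf B^\top\mathbf z_j,& y_j(0)&=0.
\end{aligned}\right.
\end{equation}
\end{thm}

As in \cite{Yong02,SS}, form the columns $X=(x,y_3,y_4)\in\mathbb R^5$ and $Y=(\Phi,z_3,z_4)\in\mathbb R^4$. Inserting \eqref{lopt} into \eqref{lstate} and appending \eqref{adj} gives
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
\partial X&=\mathbb AX+\mathbb B\mathbf Y,& X(0)&=X_0:=(x_0,0,0),\\
-\partial_0Y&=\mathbb QX+\mathbb C\mathbf Y,& Y(T)&=\mathbb GX(T),
\end{aligned}\right.
\end{equation}
with the blocks
{\small\[
\mathbb A_i=\begin{pmatrix}\mathsf A_i&-\mathsf D_{3i}S_3\mathsf F_3^\top&-\mathsf D_{4i}S_4\mathsf F_4^\top\\0&\mathsf C_i^\top&0\\0&0&\mathsf C_i^\top\end{pmatrix},\qquad
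\mathbb B_{il}=\begin{pmatrix}\mathsf B_{il}&-\mathsf D_{3i}S_3\mathsf D_{3l}&-\mathsf D_{4i}S_4\mathsf D_{4l}\\0&\mathsf B_{li}^\top&0\\0&0&\mathsf B_{li}^\top\end{pmatrix},
\]
\[
\mathbb C_l=\begin{pmatrix}\mathsf C_l&-\mathsf F_3S_3\mathsf D_{3l}&-\mathsf F_4S_4\mathsf D_{4l}\\0&\mathsf A_l&0\\0&0&\mathsf A_l\end{pmatrix},\quad
\mathbb Q=\begin{pmatrix}0&-\mathsf F_3S_3\mathsf F_3^\top&-\mathsf F_4S_4\mathsf F_4^\top\\Q_3&0&0\\Q_4&0&0\end{pmatrix},\quad
\mathbb G=\begin{pmatrix}0&0&0\\G_3&0&0\\G_4&0&0\end{pmatrix}.
\]}%
We write $\mathbb B_i=(\mathbb B_{i0},\dots,\mathbb B_{i3})$. The right side of \eqref{lopt} always lies in $\mathcal U_j$. Hence the Nash equilibria are exactly the controls \eqref{lopt} obtained from solutions of \eqref{fbsde}.

We seek a solution with $Y=PX$, where $P$ is a $4\times5$ filter matrix. Lemma \ref{ito} suggests defining columns $\Gamma=(\Gamma_0,\dots,\Gamma_3)$ and $\Sigma=(\Sigma_0,\dots,\Sigma_3)$ by
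\begin{equation}\label{gain}
\Sigma=\mathbb A+\mathbb B\Gamma,\qquad\Gamma_0=P,\qquad\Gamma_i=P^{(i)}\Sigma_i,\quad i=1,2,3.
\end{equation}
This is a linear system for $\Gamma_1,\Gamma_2,\Gamma_3$ with coefficient matrix
\[
\mathbb K=\big(\delta_{il}I_4-P^{(i)}\mathbb B_{il}\big)_{i,l=1}^3 .
\]
If $\mathbb K$ is invertible, it determines $\Gamma$ and $\Sigma$ as filter matrices.

\begin{assumption}\label{A4}
There is a filter matrix $P=P_1+P_2\E_1+P_3\E_2+P_4\E_1\E_2$, Lipschitz in $t$, for which the four values of $\mathbb K$ are invertible and
\begin{equation}\label{ric}
\dot P+P\Sigma_0+\mathbb C\Gamma+\mathbb Q=0,\qquad P(T)=\mathbb G.
\end{equation}
\end{assumption}

\emph{Step 1: existence.} By Lemma \ref{wp}, there is a unique $X$ with
\begin{equation}\label{closed}
\partial X=\Sigma X,\qquad X(0)=X_0.
\end{equation}
Put $Y=PX$. Lemma \ref{ito} and \eqref{gain} give $\partial_iY=P^{(i)}\Sigma_iX=\Gamma_iX$ for $i\ge1$, so $\mathbf Y=\Gamma X$. Therefore, by \eqref{gain} and \eqref{ric},
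\[
\partial X=\mathbb AX+\mathbb B\mathbf Y,\qquad
-\partial_0Y=-(\dot P+P\Sigma_0)X=\mathbb QX+\mathbb C\mathbf Y,\qquad Y(T)=\mathbb GX(T).
\]
Thus $(X,Y)$ solves \eqref{fbsde}.

\smallskip
\emph{Step 2: uniqueness.} Let $(X,Y)$ be any solution of \eqref{fbsde}. Put $\Theta=Y-PX$ and $\Delta=\mathbf Y-\Gamma X$, so that $\partial X=\Sigma X+\mathbb B\Delta$. Lemma \ref{ito}, \eqref{gain} and \eqref{ric} now give
\[
\bTheta_0=\Delta_0,\qquad\bTheta_i=\Delta_i-P^{(i)}\mathbb B_i\Delta\quad(i\ge1),\qquad
-\partial_0\Theta=(\mathbb C+P\mathbb B_0)\Delta .
\]
Since $\mathbb K$ is invertible, the first two relations express $\Delta$ as a filter matrix applied to $\bTheta$. The third is then a homogeneous backward equation with $\Theta(T)=0$, and Lemma \ref{wp} gives $\Theta=0$. Hence $\Delta=0$, and $(X,Y)$ is the solution of Step 1.

\smallskip
\emph{Step 3: the feedback.} With $\mathbf Y=\Gamma X$, formula \eqref{lopt} reads $u_j^*=-R_j^{-1}\E_2U_jX$, where
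\[
U_3=(0,\mathsf F_3^\top,0)+\sum_{l=0}^3(0,\mathsf D_{3l},0)\,\Gamma_l,\qquad
U_4=(0,0,\mathsf F_4^\top)+\sum_{l=0}^3(0,0,\mathsf D_{4l})\,\Gamma_l .
\]
By \eqref{values}, this is
\begin{equation}\label{feedback}
u_j^*=-R_j^{-1}\Big\{U_j[0,1]\,\big(\check X-\cX\big)+U_j[1,1]\,\cX\Big\},\qquad j=3,4.
\end{equation}
Finally, apply Lemma \ref{ito} to \eqref{closed} with the filter matrices $\E_1$, $\E_2$ and $\E_1\E_2$. The three filters start from $X_0$ and form the unique solution of the ordinary linear SDE
\begin{equation}\label{filters}
\left\{\begin{aligned}
d\hat X&=\sum_{i=0,1,3}\Big\{\Sigma_i[1,0]\,\big(\hat X-\cX\big)+\Sigma_i[1,1]\,\cX\Big\}dW_i,\\
d\check X&=\sum_{i=0,2,3}\Big\{\Sigma_i[0,1]\,\big(\check X-\cX\big)+\Sigma_i[1,1]\,\cX\Big\}dW_i,\\
d\cX&=\sum_{i=0,3}\Sigma_i[1,1]\,\cX\,dW_i .
\end{aligned}\right.
\end{equation}

These three steps prove the main theorem.

\begin{thm}\label{main}
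Let the coefficients of \eqref{lstate} be any filter matrices, and let Assumptions \ref{A3} and \ref{A4} hold. Then the leaders' problem has exactly one Nash equilibrium. It is the state-estimate feedback \eqref{feedback}, where $(\hat X,\check X,\cX)$ solves \eqref{filters}.
\end{thm}

\begin{Remark}\label{dict}
For choice (I), Theorem \ref{main} is \cite[Theorem 3.4]{SS} together with uniqueness. In terms of the calligraphic matrices of that paper,
\[
\begin{aligned}
\mathbb A_i&=\mathcal A_i+\mathcal M_{i1}\E_1+\mathcal H_i\E_1\E_2,&
\mathbb B_{il}&=\mathcal N_{il}+\mathcal B_{il}\E_2+\mathcal C_{il}\E_1\E_2,\\
\mathbb C_l&=\overline{\mathcal A}_l+\overline{\mathcal M}_{l1}\E_1+\mathcal I_l\E_1\E_2,&
\mathbb Q&=\mathcal Q+\check{\hat{\mathcal Q}}\E_1\E_2 .
\end{aligned}
\]
Its equations (3.34)--(3.36) say that $Z_i=P^{(i)}(\mathbb A_iX+\mathbb B_i\mathbf Y)$. Its gains are therefore the coefficients of
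\[
\Gamma_i=\mathcal N_i+\hat{\mathcal N}_i\E_1+\check{\mathcal N}_i\E_2+\check{\hat{\mathcal N}}_i\E_1\E_2,\qquad i=1,2,3.
\]
The four matrices assumed invertible in its Appendix are, in order, $\mathbb K[1,1]$, $\mathbb K[0,1]$, $\mathbb K[1,0]$ and $\mathbb K[0,0]$. This can be read from the following table of values.
\[
\begin{array}{c|cccc}
&P^{(1)}&P^{(2)}&P^{(3)}&\mathbb B_{il}\\\hline
{[1,1]}&P_1+P_2&P_1+P_3&P_1+P_2+P_3+P_4&\mathcal N_{il}+\mathcal B_{il}+\mathcal C_{il}\\
{[0,1]}&P_1&P_1+P_3&P_1+P_3&\mathcal N_{il}+\mathcal B_{il}\\
{[1,0]}&P_1+P_2&P_1&P_1+P_2&\mathcal N_{il}\\
{[0,0]}&P_1&P_1&P_1&\mathcal N_{il}
\end{array}
\]
Its Riccati equations (3.39)--(3.42) are the coefficients of $1$, $\E_1$, $\E_2$ and $\E_1\E_2$ in \eqref{ric}. For example, the coefficient of $1$ gives
\[
\dot P_1+P_1\mathcal A_0+\overline{\mathcal A}_0P_1+P_1\mathcal N_{00}P_1+\mathcal Q+\sum_{i=1}^3\big(P_1\mathcal N_{0i}+\overline{\mathcal A}_i\big)\mathcal N_i=0 .
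\]
Its feedback (3.43) is \eqref{feedback}. Its filtering equations (3.26)--(3.28), with $\mathbf Y=\Gamma X$ inserted, are \eqref{filters}.

This comparison corrects misprints of three kinds in \cite{SS}.
\begin{itemize}
\item Some products are printed as if the factors commuted. For instance, $P_1^2\mathcal N_{00}$ stands for $P_1\mathcal N_{00}P_1$, and $2P_1\mathcal N_{00}P_2$ stands for $P_1\mathcal N_{00}P_2+P_2\mathcal N_{00}P_1$.
\item The term $\mathcal B_{00}\hat Y$ in (3.24) should be $\mathcal B_{00}\check Y$, as (3.21) and (3.27) show. Accordingly, $P_1\mathcal B_{00}(P_1+P_3)$ belongs in (3.41) only, and not also in (3.40).
\item There are slips of transcription, such as $\mathcal B_{30}$ for $\mathcal B_{00}$ in (3.42), the missing $\mathcal M_{i1}\hat X$ in (3.24), and the grouping in (3.16), which should be $\zeta_i=(\zeta_{1i},\zeta_{2i})^\top$. The matrices $\mathcal A_2$, $\overline{\mathcal A}_2$ and $\check{\hat{\mathcal Q}}$ are left undefined there, and the identities above define them.
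\end{itemize}
\end{Remark}

We now return to the original game. At the leaders' equilibrium, each of $x$, $\bPhi$, $u_3^*$ and $u_4^*$ is a filter matrix applied to $X$. Inserting them into \eqref{resp} gives $u^*=\E_1VX$ for a $2\times5$ filter matrix $V$. By \eqref{values},
\begin{equation}\label{ffeedback}
(u_1^*,u_2^*)^\top=V[1,0]\,\big(\hat X-\cX\big)+V[1,1]\,\cX .
\end{equation}
Theorems \ref{followers} and \ref{main} and Remark \ref{gap} therefore give the following.

\begin{corollary}
Let Assumptions \ref{A1}--\ref{A4} hold, the last one for choice {\rm(II)}. Then the game of Section 2 has exactly one open-loop Stackelberg-Nash equilibrium, given by \eqref{feedback} and \eqref{ffeedback}. If $a_2=b_2=c_2=0$, choice {\rm(I)} may be used instead.
\end{corollary}

\section{Conclusion}

Once the conditional expectations are placed in the coefficients, overlapping information changes the usual decoupling in one place only: the matrix that multiplies the $dW_i$ term is $P^{(i)}$ rather than $P$. This gives the feedback theorem of Si and Shi, with uniqueness, by a direct substitution. The same rule supplies the terms missing from their reduction of the followers' problem. As in \cite{SS}, solvability of the Riccati equations is a hypothesis, and we have not addressed it in general.

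\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{ito}]
Let $\xi\in\mathscr L$ be scalar. For $s\le t$ we have $\mathbb E[\xi(s)\mid\mathcal G_t^1]=\hat\xi(s)$, because the Brownian increments after $s$ are independent of $\mathcal F_s$. Hence $\mathbb E[\int_0^t\xi\,ds\mid\mathcal G^1_t]=\int_0^t\hat\xi\,ds$.

Every $\eta\in L^2(\mathcal G_t^1)$ equals $\mathbb E\eta+\sum_{i=1}^3\int_0^th_i\,dW_i$, where the $h_i$ are $\mathcal G^1$-adapted and $h_2=0$. So
\[
\mathbb E\bigg[\eta\int_0^t\xi\,dW_i\bigg]=\mathbb E\int_0^th_i\xi\,ds=\mathbb E\int_0^th_i\hat\xi\,ds,\qquad i=1,2,3.
\]
Thus $\mathbb E[\int_0^t\xi\,dW_i\mid\mathcal G_t^1]$ equals $\int_0^t\hat\xi\,dW_i$ for $i=1,3$, and equals $0$ for $i=2$. This is the lemma for $P=\E_1$. The case $P=\E_2$ is symmetric, and $P=\E_1\E_2$ follows by composition. The product rule for deterministic Lipschitz factors gives the general case.
\end{proof}

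\begin{proof}[Proof of Lemma \ref{wp}]
This is the usual contraction argument; see \cite{WYY} for general operator coefficients. Let $\|\eta\|_\lambda^2=\mathbb E\int_0^Te^{\lambda t}|\eta|^2dt$. A filter matrix acts at each time separately, so it is bounded in this norm uniformly in $\lambda\in\mathbb R$. For $\lambda\ge2$,
\[
\|X\|_{-\lambda}^2\le\frac{2(T+1)}{\lambda}\|\partial X\|_{-\lambda}^2\quad\text{if }X(0)=0,\qquad
\|\mathbf Y\|_\lambda^2\le\frac2\lambda\|\partial_0Y\|_\lambda^2\quad\text{if }Y(T)=0.
\]
The first bound follows by integrating $\mathbb E|X(t)|^2\le2(T+1)\int_0^t\mathbb E|\partial X|^2ds$. For the second, It\^o's formula for $e^{\lambda t}|Y|^2$ gives
\[
\lambda\|Y\|_\lambda^2+\sum_{i=1}^3\|\partial_iY\|_\lambda^2\le2\|Y\|_\lambda\|\partial_0Y\|_\lambda\le\frac\lambda2\|Y\|_\lambda^2+\frac2\lambda\|\partial_0Y\|_\lambda^2.
\]
Given $\eta\in\mathscr L$, solve $\partial X=M\eta+\xi$ by integration, or $-\partial_0Y=M\eta+\xi$ by martingale representation, with the prescribed boundary value. For large $\lambda$ the two bounds make $\eta\mapsto X$ and $\eta\mapsto\mathbf Y$ contractions of $\mathscr L$. Their fixed points are the solutions.
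\end{proof}

\begin{proof}[Proof of \eqref{fopt}]
Add $v\in\mathcal U_1$ to $u_1$. The state changes by $\xi$, where $\partial_i\xi=a_i\xi+b_iv$ and $\xi(0)=0$. Let $p^1$ be the first component of $p$. By \eqref{parts}, the derivative of $J_1$ in the direction $v$ is
\[
\langle R_1u_1,v\rangle+\langle Q_1x,\xi\rangle+\mathbb E[G_1x(T)\xi(T)]=\Big\langle R_1u_1+\sum_{i=0}^3b_i\mathbf p^1_i,\,v\Big\rangle .
\]
Since $J_1$ is convex in $u_1$, the control $u_1$ is a best response exactly when this vanishes for all $v\in\mathcal U_1$. That is the first row of \eqref{fopt}. The second row is obtained in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
Lemma \ref{wp} solves \eqref{adj} uniquely, first for $z_j$ and then for $y_j$. Add $v\in\mathcal U_j$ to $u_j$. The state $(x,\Phi)$ changes by $(\xi,\Psi)$, where
\[
\partial\xi=\mathsf A\xi+\mathsf B\boldsymbol\Psi+\mathsf D_jv,\quad\xi(0)=0,\qquad
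-\partial_0\Psi=\mathsf C\boldsymbol\Psi+\mathsf F_jv,\quad\Psi(T)=0.
\]
Apply \eqref{parts} to the pairs $(\xi,z_j)$ and $(y_j,\Psi)$:
\[
\mathbb E[G_jx(T)\xi(T)]+\langle Q_jx,\xi\rangle=\langle\mathsf B\boldsymbol\Psi+\mathsf D_jv,\mathbf z_j\rangle,\qquad
0=\langle\mathsf B^\top\mathbf z_j,\boldsymbol\Psi\rangle-\langle y_j,\mathsf F_jv\rangle .
\]
So the derivative of $J_j$ in the direction $v$ is $\langle R_ju_j+\mathsf D_j^\top\mathbf z_j+\mathsf F_j^\top y_j,\,v\rangle$. The state is affine in $u_j$, so $J_j$ is convex in $u_j$. Hence $u_j$ is a best response exactly when this derivative vanishes on $\mathcal U_j$, the range of $\E_2$. That condition is \eqref{lopt}.
\end{proof}

\noindent{\it The example of Remark \ref{gap}.}
Take $x_0\ne0$, all $Q_j=0$, all $R_j=1$, $G_1=G_3=1$, $G_2=G_4=0$, and
\[
dx=u_1\,dt+(u_1+u_3)\,dW_2 .
\]
Players 2 and 4 use the zero control. By Lemma \ref{ito}, $\hat x(T)=x_0+\int_0^Tu_1dt$, so
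\begin{equation}\label{excost}
2J_j=\mathbb E\bigg[\Big(x_0+\int_0^Tu_1dt\Big)^2+\int_0^T\big(u_j^2+(u_1+u_3)^2\big)dt\bigg],\qquad j=1,3.\tag{A.1}
\end{equation}
Let $m(t)=\mathbb E[\hat x(T)\mid\mathcal G_t^1]$. Minimizing $J_1$ gives the true response
\begin{equation}\label{exresp}
u_1=-(1-s)\hat u_3-sm,\tag{A.2}
\end{equation}
with $s\equiv1/2$.

In \cite{SS}, one has $\tilde P_2=0$ and $\dot{\tilde P}_1=\tilde P_1^2/(1+\tilde P_1)$ with $\tilde P_1(T)=1$. Its formula (3.11) reads $(1+\tilde P_1)u_1=-\tilde P_1\hat u_3-(\tilde P_1\hat x+\hat\phi_1)$. By its (3.14), $\tilde P_1\hat x+\hat\phi_1$ is a $\mathcal G^1$-martingale with terminal value $\hat x(T)$, so it equals $m$. The response in \cite{SS} is thus \eqref{exresp} with the strictly decreasing function $s=1/(1+\tilde P_1)$.

In both cases \eqref{exresp} determines $u_1$. Indeed, the difference $v$ of two solutions satisfies $\langle v/s,v\rangle+\mathbb E(\int_0^Tv\,dt)^2=0$. Taking expectations in \eqref{exresp} now shows that $\mathbb Eu_1$ is the response to $\mathbb Eu_3$. By \eqref{excost}, Jensen's inequality and strict convexity, the optimal $u_3$ is deterministic. For deterministic $u_3$ the process $m$ is constant, and
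\[
m\Big(1+\int_0^Ts\,dt\Big)=x_0-\int_0^T(1-s)u_3\,dt,\qquad
2J_3=m^2+\int_0^T\big(u_3^2+s^2(u_3-m)^2\big)dt .
\]
The minimizer therefore satisfies $u_3+s^2(u_3-m)=\mu(1-s)$ a.e., for some constant $\mu$. If $s\equiv1/2$, then $u_3$ is constant. If $s$ is strictly decreasing, a constant $u_3$ would make this a polynomial identity in $s$. That would force $\mu=u_3=m=0$, and so $x_0=0$. Hence the two leaders' problems have different equilibria.

It remains to check Assumption \ref{A4} for choice (I). Among the blocks $\mathbb B_{il}$ with $i,l\ge1$, only $\mathbb B_{22}$ is nonzero. At $t=T$, where $P=\mathbb G$, the matrix $\mathbb K$ is diagonal with entries $1$ and $1+\mathsf D_{32}^2\E_2$, so it is invertible. The equations for $\tilde P_1$ and $P$ thus form an autonomous system that is smooth near its terminal value. Assumption \ref{A4} follows for all sufficiently small $T$.\qed

\end{document}
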